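\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}_{\Lambda,Q}}
\newcommand{\wto}{\stackrel{w}{\to}}

\title{A Short Proof of Weak Continuity for Non-Parametric Bayesian Statistical Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Prasadan, Estep, and Bingham states that the non-parametric Bayesian solution of a calibration problem depends weakly continuously on the distribution of the input parameters. We prove it with one application of the portmanteau theorem, which also identifies the limit and removes a hypothesis on level sets. The original proof quotes the continuity of certain surface integrals. We show that this continuity can fail under the printed assumptions, and the theorem with it, so the statement needs a correction. We then prove the continuity directly, under conditions on a single contour.
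\end{abstract}

\noindent\textbf{Key words.} Bayesian calibration, disintegration of measures, stochastic inverse problems, weak convergence

\smallskip
\noindent\textbf{MSC codes.} 60A10, 60B10, 62G05

\tableofcontents

\section{Introduction}
\label{section:introduction}

The parameters of a computer model often change from one trial of an experiment to the next, while only the model output can be measured. The Statistical Calibration Problem (SCP) asks for a distribution of parameters that reproduces the distribution of the measurements. The distribution that actually produced them, called the trial-generating distribution (TGD), is usually not identifiable, because a whole contour of parameters gives the same output. The approach of \cite{breidt,shi} selects a solution by letting the data weight the contours and letting a prior distribute the mass within each contour.

For this to be useful, similar TGDs should have similar solutions. Stability in total variation was proved in \cite[Theorem 4.1]{butler}. That metric does not cover a sequence of densities concentrating at a point, which is how a random parameter becomes a fixed one. Prasadan, Estep, and Bingham \cite{peb} therefore studied weak convergence. Their main result, \cite[Theorem 4.1]{peb}, says that the solutions converge weakly when the TGDs do. The proof quotes from \cite[Theorem 3.8]{shi} that integrals over a contour vary continuously with the contour. It then truncates a ratio of two such integrals, estimates three error terms, and obtains the limit from the Riesz representation theorem. We know of no other proof in this generality. The closest later result is that of Basu and Kim \cite[Proposition 4.8]{basu}, who treat normalized surface measure on the contours of a smooth map of full rank, when these contours are compact manifolds without boundary.

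Our simplification is that the ratio is a conditional expectation of a bounded function. It is thus bounded however small its denominator becomes, and the portmanteau theorem applies to it directly. The truncation, the error estimates, and the representation theorem are not needed.

The statement itself needs a correction. Read literally, the hypotheses of \cite[Theorem 4.1]{peb} cannot be met when the output has smaller dimension than the input, and they admit counterexamples when the dimensions agree. Imposing the boundary hypothesis only on the relevant contours cures the first defect, but then counterexamples occur in both cases (section \ref{section:examples}). The cause is that the quoted continuity does not always hold. We prove the theorem in every case where the continuity properties used in \cite{peb} do hold, and we need them only almost surely under the limiting distribution.

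The tools are classical. That a weakly continuous kernel acts continuously on measures is folklore; see, for example, \cite[Proposition 5]{andersson}. Continuous disintegrations were studied by Tjur \cite{tjur}, and the surface integral formula for conditional measures appears in \cite{diaconis,dacosta,shi}. We use the output as a local coordinate, as in \cite[Section 6.1]{hormander}, and we apply Fatou's lemma twice, as in Pratt's lemma \cite{pratt}.

Our results are the following. Theorem \ref{theorem:weak} is the weak convergence theorem, with an explicit limit and without the second half of \cite[Assumption 7]{peb}. Theorem \ref{theorem:surface} proves the continuity of the surface integrals, so that our proofs use no result of \cite{peb} or \cite{shi}. Corollary \ref{corollary:mixtures} covers countable mixtures of Dirac measures, a case left open in \cite{peb}.

\section{Review of the SCP}
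\label{section:review}

Let $\Lambda\subset\RR^n$ be the parameter space, $Q$ the computer model, and $\cD=Q(\Lambda)\subset\RR^m$, where $d=n-m\ge0$. The contour of $q\in\cD$ is $Q^{-1}(q)\subset\Lambda$. We write $QP$ for the pushforward of a measure $P$, $J_Q$ for the Jacobian matrix, $\chi_A$ for an indicator function, and $\wto$ for weak convergence. Null sets are Lebesgue null unless another measure is named. The assumptions are numbered to match their counterparts in \cite{peb}, and the first four are in force throughout.

\begin{assumption}\label{assumption:compact}
The set $\Lambda$ is compact and equals the closure of its interior, and $\partial\Lambda$ is null.
\end{assumption}

\begin{assumption}\label{assumption:smooth}
The map $Q$ is continuous on an open set $U\supset\Lambda$ and is $C^1$ near almost every point of $U$.\footnote{Continuity is not listed in \cite{peb}, but is used there to pass weak convergence through $Q$. As in that step, continuity almost everywhere for the limiting TGD is enough for Theorem \ref{theorem:weak}.}
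\end{assumption}

\begin{assumption}\label{assumption:rank}
Finitely many manifolds of dimension less than $n$ cover the points where $J_Q$ has rank less than $m$.
\end{assumption}

Let $G\subset U$ be the open set of points near which $Q$ is $C^1$ with rank $m$. The singular set $S=\Lambda\setminus G$ is null. Each $\Gamma_q=\{\lambda\in G:Q(\lambda)=q\}$ is a $C^1$ manifold of dimension $d$, possibly empty, with surface measure $ds$ (counting measure if $d=0$). Let the prior $P_p$ have a Borel density $\rho$, \emph{extended by zero outside $\Lambda$}. For Borel $f\colon\Lambda\to[0,1]$, set
\[
g_f(q)=\int_{\Gamma_q}\frac{f\rho}{\sqrt{\det J_QJ_Q^T}}\,ds,\qquad \tilde\rho(q)=g_1(q).
\]
Singular points are omitted from these integrals, as in \cite[Theorem 3.2]{shi}. We state the condition on the prior in the form in which \cite{peb} uses it.

\begin{assumption}\label{assumption:prior}
For almost every $q\in\cD$, we have $\tilde\rho(q)>0$.
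\end{assumption}

\begin{assumption}\label{assumption:pushforward}
The TGD belongs to the set $\PP$ of probability measures $P$ on $\Lambda$ for which $QP$ has a Lebesgue density.
\end{assumption}

The coarea formula, recovered in Lemma \ref{lemma:charts}, states that for Borel $h\ge0$,
\begin{equation}\label{eq:coarea}
\int_G h\,d\lambda=\int_{\RR^m}\int_{\Gamma_q}\frac{h}{\sqrt{\det J_QJ_Q^T}}\,ds\,dq,
\end{equation}
and that the inner integral is Borel in $q$. In particular, $P_p(A\cap Q^{-1}(C))=\int_C g_{\chi_A}\,dq$ for Borel sets $A\subset\Lambda$ and $C\subset\cD$. So $\tilde\rho$ is the density of $QP_p$, and the conditional distribution of the prior given $Q=q$ is
\begin{equation}\label{eq:kernel}
P_p(A\mid q)=\frac{g_{\chi_A}(q)}{\tilde\rho(q)}\qquad\text{when }0<\tilde\rho(q)<\infty.
\end{equation}
The remaining $q\in\cD$ form a null set, on which we put $P_p(\,\cdot\mid q)=P_p$ for definiteness. The SCP solution for $P\in\PP$ is by definition the probability measure
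\begin{equation}\label{eq:solution}
\hat P=\int_{\cD}P_p(\,\cdot\mid q)\,d(QP)(q).
\end{equation}
If $QP$ has density $\rho_{\cD}$, then \eqref{eq:coarea} shows that $\hat P$ has density $\rho\cdot(\rho_{\cD}/\tilde\rho)\circ Q$, in agreement with \cite[(3.1)]{peb}.

\section{Weak Continuity}
\label{section:weak}

Two further assumptions appear in this section. The first concerns one value $q\in\cD$, and the second concerns a limiting TGD $P_*$, which may be any probability measure on $\Lambda$.

\begin{assumption}\label{assumption:contour}
As a function on $\RR^n$, $\rho$ is continuous at $ds$-almost every point of $\Gamma_q$.
\end{assumption}

\begin{assumption}\label{assumption:limit}
The set $\{q\in\cD:\tilde\rho(q)=0\}$ is $QP_*$-null.
\end{assumption}

Assumption \ref{assumption:limit} is the first half of \cite[Assumption 7]{peb}. Assumption \ref{assumption:contour} replaces two conditions of \cite{peb}. One is that the prior density is continuous almost everywhere. The other is that $\partial\Lambda=\{B=0\}$ for a $C^1$ function $B$, and that the Jacobian of $(Q,B)$ has full rank on $\partial\Lambda$. If this rank is $m+1$ along $\partial\Lambda\cap\Gamma_q$, then that set is empty or a manifold of dimension $d-1$, and hence is $ds$-null. Assumption \ref{assumption:contour} then only asks that ``almost everywhere'' be understood along the contour.

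We work one contour at a time because, when $m<n$, the rank condition cannot hold on all of $\partial\Lambda$. If it did, $\partial\Lambda$ would be a compact $C^1$ hypersurface. At a point of it where the first component of $Q$ is largest, the gradient of that component would be a multiple of $\nabla B$, a contradiction.

Call $q\in\cD$ a \emph{continuity value} if $\tilde\rho(q)<\infty$ and $g_f|_{\cD}$ is continuous at $q$ for every continuous $f\colon\Lambda\to[0,1]$. The proof in \cite{peb} rests on the assertion that every $q\in\cD$ is a continuity value. Whenever that assertion is true, the next theorem contains \cite[Theorem 4.1]{peb}.

\begin{theorem}[Weak Convergence]\label{theorem:weak}
Let $P_i\in\PP$ and $P_i\wto P_*$, where $P_*$ satisfies Assumption \ref{assumption:limit} and $QP_*$-almost every $q$ is a continuity value. Then
\[
\hat P_i\wto\hat\nu:=\int_{\cD}P_p(\,\cdot\mid q)\,d(QP_*)(q).
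\]
\end{theorem}

We use the portmanteau theorem in the following form \cite[Theorem 13.16]{klenke}: if $P_i\wto P_*$ and $F$ is bounded, Borel, and continuous $P_*$-almost everywhere, then $\int F\,dP_i\to\int F\,dP_*$.

\begin{proof}
Let $f\colon\Lambda\to[0,1]$ be continuous, and set $F(\lambda)=\int f\,dP_p(\,\cdot\mid Q(\lambda))$. Then $F$ is Borel and $0\le F\le1$. For $P_*$-almost every $\lambda$, the point $Q(\lambda)$ is a continuity value at which $\tilde\rho>0$. Near such a $\lambda$ we have $F=(g_f/\tilde\rho)\circ Q$ by \eqref{eq:kernel}, so $F$ is continuous at $\lambda$. By \eqref{eq:solution} and the portmanteau theorem,
\[
\int f\,d\hat P_i=\int F\,dP_i\longrightarrow\int F\,dP_*=\int f\,d\hat\nu.\qedhere
\]
\end{proof}

The second theorem, proved in the appendix, supplies the continuity values. In coordinates that include $Q$, the contours become parallel planes, and continuity is a matter of passing a limit under an integral sign.

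\begin{theorem}[Continuity of Surface Integrals]\label{theorem:surface}
Let $q\in\cD$ satisfy Assumption \ref{assumption:contour}. Then $q$ is a continuity value if either
\begin{enumerate}
\item[(a)] the contour $Q^{-1}(q)$ does not meet $S$, and $\rho$ is bounded near it; or
\item[(b)] $\tilde\rho|_{\cD}$ is finite and continuous at $q$.
\end{enumerate}
\end{theorem}

Part (a) gives a convergence theorem in which no continuity of surface integrals is assumed: \emph{under Assumption \ref{assumption:limit}, the solutions converge if $QP_*$-almost every contour satisfies Assumption \ref{assumption:contour}, avoids $S$, and has a neighborhood on which $\rho$ is bounded.} Section \ref{section:examples} shows that none of these three conditions can be dropped. Part (b) allows singular points and an unbounded prior on the contour, and reduces the question to the single function $\tilde\rho$.

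Since the limit is explicit, the cases treated separately in \cite[Theorems 4.2 and 4.3, Corollary 4.4]{peb} follow together, and the mixture may be countable.

\begin{corollary}[Weak Convergence of Countable Mixtures]\label{corollary:mixtures}
Let $E$ be the set of continuity values at which $\tilde\rho>0$. Suppose that $\cD\setminus E$ is null, as is the case whenever $\rho$ is bounded and almost everywhere continuous and $Q(S)$ is null. Let $P_i\in\PP$ and
\[
P_i\wto\alpha\nu_1+\sum_{k\ge1}\omega_k\delta_{\lambda_k},
\]
where $\nu_1\in\PP$, $Q(\lambda_k)\in E$, and the weights $\alpha,\omega_1,\omega_2,\dots$ are nonnegative with sum $1$. Then
\[
\hat P_i\wto\alpha\hat\nu_1+\sum_{k\ge1}\omega_kP_p(\,\cdot\mid Q(\lambda_k)).
\]
\end{corollary}

By Sard's theorem, $Q(S)$ is null if $Q$ is $C^{d+1}$ on $U$. No rank condition at the boundary is involved.

\section{Examples}
\label{section:examples}

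We first apply the results to an example from \cite{peb}. The other three examples each violate one of the three conditions listed after Theorem \ref{theorem:surface}. In each of them, $P_*$ is a Dirac measure at a point $\lambda$ with $0<\tilde\rho(Q(\lambda))<\infty$, so both halves of \cite[Assumption 7]{peb} hold.

\subsection{Gaussian Mixture}

In \cite[Section 5.1]{peb}, $\Lambda=[-5,5]^2$, $Q(\lambda)=\lambda_1^2+3\lambda_2^2$, and the prior is a truncated Gaussian. Here $S=\{0\}$, and each ellipse $\Gamma_q$ meets $\partial\Lambda$ in finitely many points. By Theorem \ref{theorem:surface}(a), every $q\in(0,100)$ is a continuity value, including $25$ and $75$, where the ellipse is tangent to the boundary. Also $\tilde\rho>0$ on this interval. Theorem \ref{theorem:weak} therefore applies to every limit that gives no mass to the origin or the four corners.

\subsection{A Prior with a Jump}

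Let $\Lambda$ be the closed ball of radius $2$ about the origin of $\RR^n$, let $Q(\lambda)=|\lambda|^2$, and on $\Lambda$ let
\[
\rho\propto 1+\chi_{\{|\lambda|>1,\ \lambda_1>0\}}.
\]
For $0<q<1$, the measure $P_p(\,\cdot\mid q)$ is uniform on its sphere. For $q>1$, the half with $\lambda_1>0$ receives double weight. Put $e_1=(1,0,\dots,0)$, and let $P_i$ be uniform on the ball of radius $1/(2i)$ about $(1+(-1)^i/(2i))e_1$. Then $P_i\wto\delta_{e_1}$. Along odd and even $i$, the solutions converge to measures on the unit sphere that give $\{\lambda_1>0\}$ mass $1/2$ and $2/3$, respectively. Hence $\hat P_i$ does not converge. Assumption \ref{assumption:contour} fails at $q=1$.

For $n=1$ and $B(\lambda)=4-\lambda^2$, every printed hypothesis of \cite[Theorem 4.1]{peb} holds. Since $\tilde\rho$ jumps at $1$, this is also a counterexample to \cite[Theorem 3.8]{shi} as stated. For $n\ge2$, the rank condition at the boundary fails only at $q=4$, far from the contours involved.

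\subsection{A Critical Point}

Let $\Lambda=[-2,1]$ and $Q(\lambda)=\lambda^2(\lambda+1)$, with the uniform prior. The printed hypotheses again hold, with $B(\lambda)=(\lambda+2)(1-\lambda)$, and $\tilde\rho(0)=1/3$. The conditional measures weight the points of a contour in proportion to $1/|Q'|$. As $q\uparrow0$, the contour is a single point tending to $-1$. As $q\downarrow0$, it has two more points, which tend to the critical point $0$ and take all the mass in the limit. Let $P_i$ be uniform between $-1$ and $-1+(-1)^i/i$. Then $P_i\wto\delta_{-1}$, while $\hat P_i$ tends to $\delta_{-1}$ along odd $i$ and to $\delta_0$ along even $i$.

\subsection{An Unbounded Prior}

Let $\Lambda$ be the closed unit disc, $Q(\lambda)=\lambda_1$, and $\rho\propto1+\max(\lambda_1,0)/|\lambda|^2$ on $\Lambda\setminus\{0\}$. Then $S$ is empty and Assumption \ref{assumption:contour} holds for every $q$. For $q>0$, the second term has integral $2\arctan(\sqrt{1-q^2}/q)$ over the contour. As $q\downarrow0$, this mass tends to $\pi$ and concentrates at the origin. Thus $P_p(\,\cdot\mid q)$ tends to the uniform distribution $\sigma$ on the vertical diameter as $q\uparrow0$, and to $(2\sigma+\pi\delta_0)/(2+\pi)$ as $q\downarrow0$. If $P_i$ is uniform on the disc of radius $1/(2i)$ about $((-1)^i/(2i),0)$, then $P_i\wto\delta_0$ and $\hat P_i$ does not converge.

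\section{Discussion}
\label{section:discussion}

Integrating a function against the SCP solution is the same as integrating its conditional prior expectation against the TGD. Weak continuity of the solution operator thus follows from almost sure continuity of the conditional prior. For a smooth model and a bounded, almost everywhere continuous prior density, the contours on which this fails correspond to a null set of outputs. They do not affect limits in $\PP$. They do matter when the TGD concentrates at a fixed parameter, and Theorem \ref{theorem:surface} gives conditions that can be checked on the one contour through that parameter.

\appendix

\section{Proofs for section \ref{section:weak}}

\begin{proof}[Proof of Theorem \ref{theorem:surface}]
Let $f\colon\Lambda\to[0,1]$ be continuous, and extend it to a continuous function $\RR^n\to[0,1]$. With the charts of Lemma \ref{lemma:charts},
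\[
g_f(r)=\sum_j\int_{\RR^d}u_j(r,y)\,dy,\qquad u_j=\bigl((f\rho)\circ\Psi_j\bigr)\,w_j\ge0.
\]
For each $j$ and almost every $y$, the function $u_j(\,\cdot\,,y)$ is continuous at $q$. Indeed, if $(q,y)\notin W_j$, then $u_j$ vanishes near $(q,y)$. For the other $y$, the map $y\mapsto\Psi_j(q,y)$ is a regular parametrization of an open part of $\Gamma_q$. By Assumption \ref{assumption:contour}, it sends almost every such $y$ to a point where $\rho$ is continuous.

(a) Choose a compact neighborhood $K\subset G$ of $Q^{-1}(q)$ on which $\rho\le c$ for some constant $c$. The compact set $Q(\Lambda\setminus\operatorname{int}K)$ omits $q$, so $Q^{-1}(r)\subset K$ for all $r$ near $q$. For these $r$, only the finitely many $j$ with $V_j\cap K\ne\emptyset$ contribute, and $u_j(r,y)\le c\,w_j(r,y)$. Each $w_j$ is bounded with compact support, so $g_f(q)$ is finite and dominated convergence gives $g_f(r)\to g_f(q)$.

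(b) Let $r\to q$ in $\cD$. Fatou's lemma gives $\liminf g_f(r)\ge g_f(q)$, and likewise for $1-f$. Since $g_f+g_{1-f}=\tilde\rho$,
\[
\limsup g_f(r)=\tilde\rho(q)-\liminf g_{1-f}(r)\le\tilde\rho(q)-g_{1-f}(q)=g_f(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:mixtures}]
If $\cD\setminus E$ is null, the pushforward of the limiting TGD is concentrated on $E$. Apply Theorem \ref{theorem:weak} and split the integral defining $\hat\nu$ over the mixture.

Now let $\rho$ be bounded and almost everywhere continuous, and let $Q(S)$ be null. The set $N$ of discontinuities of $\rho$ in $\RR^n$ is null, because $\partial\Lambda$ is. Taking $h=\chi_N$ in \eqref{eq:coarea} shows that almost every $q$ satisfies Assumption \ref{assumption:contour}. By Theorem \ref{theorem:surface}(a) and Assumption \ref{assumption:prior}, almost every $q\in\cD$ lies in $E$.
\end{proof}

\section{Surface Integrals in Coordinates}

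The following change of variables is standard, and we include its proof for completeness. When $d=0$, the space $\RR^d$ is one point of unit mass, and empty determinants equal $1$.

\begin{lemma}\label{lemma:charts}
There are countably many $C^1$ diffeomorphisms $\Psi_j\colon W_j\to V_j$ between open sets $W_j\subset\RR^m\times\RR^d$ and $V_j\subset G$, and continuous functions $w_j\ge0$ with compact support in $W_j$, with the following properties. We have $Q(\Psi_j(q,y))=q$, each compact subset of $G$ meets only finitely many $V_j$, and for every $q$ and every Borel $h\ge0$,
\begin{equation}\label{eq:charts}
\int_{\Gamma_q}\frac{h}{\sqrt{\det J_QJ_Q^T}}\,ds=\sum_j\int_{\RR^d}h(\Psi_j(q,y))\,w_j(q,y)\,dy,
\end{equation}
where the $j$th integrand is zero off $W_j$. This expression is Borel in $q$, and \eqref{eq:coarea} holds.
\end{lemma}

\begin{proof}
By the inverse function theorem, near any point of $G$ the map $Q$ and a suitable choice of $d$ coordinates of $\lambda$ form a $C^1$ coordinate system. Take a countable, locally finite cover of $G$ by such coordinate domains $V_j$, each relatively compact in $G$, and a subordinate continuous partition of unity $\phi_j$. Let $\Psi_j$ be the inverse coordinate map and $w_j=(\phi_j\circ\Psi_j)\,|\det J_{\Psi_j}|$.

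Write $J=J_Q\circ\Psi_j$ and $J_{\Psi_j}=(X\ \ Y)$, where $X$ and $Y$ are the derivatives in $q$ and $y$. Differentiating $Q(\Psi_j(q,y))=q$ gives $JX=I$ and $JY=0$. Hence the square matrix $M=\left(\begin{smallmatrix}J\\ Y^T\end{smallmatrix}\right)$ satisfies
\[
MM^T=\begin{pmatrix}JJ^T&0\\0&Y^TY\end{pmatrix},\qquad
MJ_{\Psi_j}=\begin{pmatrix}I&0\\Y^TX&Y^TY\end{pmatrix}.
\]
Taking determinants gives $|\det J_{\Psi_j}|=\sqrt{\det Y^TY}/\sqrt{\det JJ^T}$. Since $ds=\sqrt{\det Y^TY}\,dy$, the $j$th term on the right of \eqref{eq:charts} equals the left side with $\phi_jh$ in place of $h$. Summing over $j$ proves \eqref{eq:charts}. By Tonelli's theorem the right side is Borel in $q$, and the substitution $\lambda=\Psi_j(q,y)$ shows that its integral is $\sum_j\int\phi_jh\,d\lambda=\int_Gh\,d\lambda$.
\end{proof}

\end{document}
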